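# Fractional Solutions Make Discrete Marginals Exponentially More Accurate

Claude

*Autonomous unpublished manuscript*

## Abstract

The Discrete Marginals method of Korč, Kolmogorov and Lampert predicts the marginals of a binary graphical model from a learned pairwise function over $K$ equidistant labels. It solves the standard LP relaxation in place of exact minimization. We ask how many labels are needed for accuracy $\epsilon$, and what the relaxation costs.

It turns out that the relaxation can be exponentially more expressive than the problem it relaxes. On a fixed connected graph, exact minimization needs $\epsilon^{-\Theta(1)}$ labels, and so does the relaxation if there is at most one cycle. On every other connected graph the relaxation needs only $\Theta(\log(1/\epsilon))$ labels. For well-separated unary parameters, one weight vector in the original feature space nearly attains this rate on all such graphs up to a given size. At constant accuracy, we give $n$-node graphs where the relaxation needs polynomially many labels and exact minimization needs $2^{\Omega(n/\log n)}$.

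## 1. Introduction

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n\ge2$ nodes and $m$ edges. We study the distribution

$$p(\boldsymbol x)\propto\exp\Big\{-\sum_{i\in\mathcal V}\eta_ix_i-\sum_{(i,j)\in\mathcal E}\eta_{ij}x_ix_j\Big\},\qquad \boldsymbol x\in\{0,1\}^n,\tag{1}$$

and its marginals $p_i(\boldsymbol\eta)=p(x_i=1)$. Korč et al. (2012) proposed to predict them from a function

$$f(\boldsymbol\alpha)=\sum_{i\in\mathcal V}f_i(\alpha_i;\eta_i)+\sum_{(i,j)\in\mathcal E}f_{ij}(\alpha_i,\alpha_j;\eta_{ij})\tag{2}$$

on the same graph. Each $\alpha_i$ ranges over $K$ labels in $[0,1]$, and the terms may be learned. There are two ways to turn $f$ into a prediction:

- *Exact decoding:* return a minimizer of $f$.
- *LP decoding:* solve the standard LP relaxation and return the mean label at each node.

Korč et al. use the second because the first is NP-hard, and they count it as a success of learning that fractional solutions become rare. We ask: **with the best possible terms, how many labels does each decoder need to come within $\epsilon$ of the true marginals?**

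For a fixed graph the answer is as follows.

| Decoder | At most one cycle ($m\le n$) | Two independent cycles ($m>n$) |
|---|---|---|
| Exact | $\epsilon^{-\Theta(1)}$ | $\epsilon^{-\Theta(1)}$ |
| LP | $\epsilon^{-\Theta(1)}$ | $\Theta(\log(1/\epsilon))$ |

A label carries only $\log K$ bits, whereas a fractional solution carries $K$ numbers. Two independent cycles suffice to impose arbitrary linear constraints on these numbers, so the relaxation can compute with them.

We also show that the gap is exponential in the size of the graph at constant accuracy. Finally, we address two directions proposed by Korč et al.: using one function for different topologies, and moving towards {sub,super}modular functions.

Section 2 fixes notation and reviews earlier work. Section 3 describes the power of LP decoding, section 4 describes the limits of exact decoding, and section 5 lists what remains open. The appendices contain the proofs.

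## 2. Background

### 2.1. Discrete marginals

We use the equidistant labels $D_K=\{1/(K+1),\dots,K/(K+1)\}$ from the experiments of Korč et al. (2012). The relaxation, which they call LP-1, minimizes $\sum f_i(d)\tau_i(d)+\sum f_{ij}(d,d')\tau_{ij}(d,d')$ subject to

$$\boldsymbol\tau\ge0,\qquad\sum_{d'}\tau_{ij}(d,d')=\tau_i(d),\qquad\sum_d\tau_{ij}(d,d')=\tau_j(d'),\qquad\sum_d\tau_i(d)=1.\tag{3}$$

Its output is

$$\alpha_i=\sum_{d\in D_K}\tau_i(d)\,d.\tag{4}$$

Their learned terms share weights between all nodes and between all edges:

$$f_i(d)=\omega_1(d)\,\eta_i+\omega_2(d)\,n_i+\omega_3(d),\qquad f_{ij}(d,d')=\omega_4(d,d',\eta_{ij}).\tag{5}$$

Here $n_i$ is the degree of $i$, and $\eta_{ij}$ is quantized to a finite set $D'$.

Later work showed how to compute the Bethe optimum of attractive models efficiently (Weller & Jebara, 2014; Koehler, 2019). On loopy graphs that optimum generally differs from the true marginals, and some marginals are not Bethe optima for any parameters (Heinemann & Globerson, 2011). Learning an objective for marginal inference was also proposed by Domke (2008). We know of no earlier approximation rates for learned functions of the form (2).

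### 2.2. Learning with relaxed inference

Kulesza & Pereira (2007) showed that approximate inference can reduce the expressive power of a structured predictor. Finley & Joachims (2008) observed that training with an LP relaxation encourages integral solutions, and Meshi et al. (2016) gave a theoretical explanation. Our results concern a task on which integrality costs exponentially many labels.

### 2.3. Universality of linear programs

The closest earlier result is that of Průša & Werner (2013). They embed any linear program in LP-1, using three labels and a graph that grows with the program. Similar theorems hold for flows with equality side constraints (Itai, 1978) and for three-way transportation polytopes (De Loera & Onn, 2006). Our embedding uses the same idea of copying variables. In our setting, however, the graph is prescribed, and the answer must appear through (4) at all nodes at once.

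The encoding of circuits as linear programs is due to Valiant (1982); see also Avis et al. (2019). Polyhedral approximations of size $O(\log(1/\epsilon))$ appear in Ben-Tal & Nemirovski (2001).

### 2.4. Tools

We use four published results.

- **(T1)** A $2k$-edge-connected graph has $k$ edge-disjoint spanning trees (Nash-Williams, 1961; Tutte, 1961).
- **(T2)** On fixed compact domains, arithmetic operations and $\exp$ can be evaluated to $b$ bits by Boolean circuits of size $b(\log b)^{O(1)}$ (Schönhage & Strassen, 1971; Brent, 1976; Pippenger & Fischer, 1979).
- **(T3)** Linear programming takes polynomial time. A feasible system of rational linear inequalities, each of bit length at most $\ell$, has a solution of bit length polynomial in $\ell$ and the number of variables (Schrijver, 1986).
- **(T4)** For a convex body $X\subset\mathbb R^\nu$, the Brunn–Minkowski inequality gives $\mathrm{vol}(X-X)\ge2^\nu\mathrm{vol}(X)$. If $X=-X$ and $X^\circ$ is its polar, the Blaschke–Santaló inequality gives $\mathrm{vol}(X)\,\mathrm{vol}(X^\circ)\le(2\pi e/\nu)^\nu$ (Schneider, 2014).

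Write $N=n+m$, and let $t$ range over $\mathcal V\cup\mathcal E$. We have $|\partial p_i/\partial\eta_t|\le1/4$, since up to sign this derivative is a covariance of two binary variables.

We will often *forbid* labels or label pairs by charging a large constant for them. Suppose the other costs are bounded and some feasible $\boldsymbol\tau$ avoids the forbidden entries. Then every optimal $\boldsymbol\tau$ avoids them, because (3) has finitely many vertices.

## 3. The Power of LP Decoding

Fix an integer $B\ge1$ and a parameter set $\Theta\subseteq[-B,B]^N$. Unless stated otherwise, $\Theta$ is the whole box.

**Definition 1.** *A* scheme *is a choice of real-valued terms in (2) over $D_K$, each depending on $\boldsymbol\eta$ only through its own parameter. It is* affine *if each term is affine in that parameter. It is* $\epsilon$-accurate *for a decoder if $\max_i|\alpha_i-p_i(\boldsymbol\eta)|\le\epsilon$ for every $\boldsymbol\eta\in\Theta$ and every optimal solution.*

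Let $K_{\rm MAP}(\epsilon)$ and $K_{\rm LP}(\epsilon)$ be the least $K$ that admits an $\epsilon$-accurate scheme for exact decoding and LP decoding, respectively. Define $K^{\rm aff}_{\rm LP}(\epsilon)$ in the same way using affine schemes.

### 3.1. Accuracy on a fixed graph

**Theorem 2.** *Fix $\mathcal G$ and $B$, and let $\epsilon\to0$.*

*(a) $K_{\rm MAP}(\epsilon)=\epsilon^{-\Theta(1)}$.*

*(b) If $m\le n$, then $K_{\rm LP}(\epsilon)$ and $K^{\rm aff}_{\rm LP}(\epsilon)$ are $\epsilon^{-\Theta(1)}$.*

*(c) If $m>n$, then*
$$K_{\rm LP}(\epsilon)=\Theta\big(\log\tfrac1\epsilon\big),\qquad K^{\rm aff}_{\rm LP}(\epsilon)\le\log\tfrac1\epsilon\cdot\big(\log\log\tfrac1\epsilon\big)^{O(1)}.$$

See Appendix A for the proof. Part (c) covers complete graphs with at least four nodes and lattices of size at least $3\times3$.

Fractional solutions are essential to this rate. If $\boldsymbol\tau_i$ is integral, then $p_i$ must be within $\epsilon$ of a label, which happens on only an $O(K\epsilon)$ fraction of $\Theta$. Tightening the relaxation until it is exact on $\mathcal G$ brings the rate back to that of (a).

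### 3.2. Simulating linear programs

A *program* consists of:

- a nonempty polytope $P\subseteq[0,1]^J$, defined by equations and inequalities with integer coefficients;
- an objective $\sum_t\langle\boldsymbol c_t(\eta_t),\boldsymbol y\rangle$ to be minimized over $\boldsymbol y\in P$, with each $\boldsymbol c_t$ bounded on $[-B,B]$;
- distinct output variables $o_i$, $i\in\mathcal V$, among the coordinates of $\boldsymbol y$.

Its *size* is $|J|$ plus the sum of the absolute values of all constraint coefficients and right-hand sides. Put $\kappa=1$ if $\mathcal G$ is 6-edge-connected, and $\kappa=4^n$ otherwise.

**Theorem 3.** *Let $m>n$, and let $R\ge3$ be an integer. Consider a program of size $s$ with $1/R\le o_i\le1-1/R$ on $P$. There is a scheme with $O(\kappa R^3s)$ labels whose outputs (4) are, for every $\boldsymbol\eta$, exactly the output vectors of the optimal solutions of the program. If all $\boldsymbol c_t$ are affine, so is the scheme.*

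The proof is in Appendix B.

### 3.3. Affine schemes and circuits

Divide $[-2B,2B]$ into $2^b$ cells of length $h=4B/2^b$, where $b\ge1$. Consider a Boolean circuit that reads the indices of $N$ cells and returns $n$ binary fractions in $[0,1]$. Call it *$\epsilon$-accurate* if these fractions are within $\epsilon$ of the $p_i(\boldsymbol\eta)$ whenever $\boldsymbol\eta\in\Theta$ is coordinatewise within $h$ of the cell centres. Its size counts inputs, gates and outputs.

**Theorem 4.** *Let $m>n$.*

*(a) Let $R\ge3$ be an integer such that either $R\ge1/\epsilon$ or all marginals on $\Theta$ lie in $[1/R,1-1/R]$. If there is an $\epsilon$-accurate circuit of size $S$, then $K^{\rm aff}_{\rm LP}(\epsilon)=O(\kappa R^4NS)$.*

*(b) If $\Theta$ is the whole box, there is a $2\epsilon$-accurate circuit of size polynomial in $K^{\rm aff}_{\rm LP}(\epsilon)$, $N$ and $\log(B/\epsilon)$.*

The proof is in Appendix C. On 6-edge-connected graphs, therefore, affine schemes with $\mathrm{poly}(n,B,1/\epsilon)$ labels exist exactly when approximate marginals have circuits of size $\mathrm{poly}(n,B,1/\epsilon)$.

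### 3.4. One function for all topologies

So far, different nodes and edges may have different terms. The next result uses only the shared weights (5).

**Theorem 5.** *Fix $n_0$, $B$, a finite set $D'\subset[-B,B]$ and $\delta>0$. For every small $\epsilon$ there is a single weight vector $\boldsymbol\omega$, with*
$$K\le\log\tfrac1\epsilon\cdot\big(\log\log\tfrac1\epsilon\big)^{O(1)},$$
*for which LP decoding of (5) has error at most $\epsilon$ on every model satisfying the following conditions:*

- *the graph is connected, with $n\le n_0$ and $m>n$;*
- *all $\eta_{ij}$ lie in $D'$;*
- *the $\eta_i$ lie in $[-B,B]$ and are pairwise at least $\delta$ apart.*

In the proof (Appendix D), the unary parameters serve as node identifiers. If they are independent and uniform on $[-B,B]$, the last condition fails with probability $O(n_0^2\delta)$. Some way of breaking symmetry is needed: with shared weights, an optimal solution lifts to an optimal solution on any cover of the graph, while the true marginals generally change.

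## 4. The Limits of Exact Decoding

### 4.1. An exponential gap at constant accuracy

The lower bound in theorem 2(a) comes from the spacing of the labels. There is also a deeper obstruction, which does not depend on their values.

**Theorem 6.** *For $w\ge6$, let $\mathcal G$ be the complete bipartite graph with parts of sizes $w$ and $2^{w+1}$, and let $B=\lceil(w+1)\ln(12w)\rceil$. Then, for $0<\epsilon<1$,*
$$K_{\rm MAP}(\epsilon)\ge(300\,\epsilon)^{-2^w/(4w)},\qquad K^{\rm aff}_{\rm LP}(\epsilon)\le(n/\epsilon)^{O(1)}.$$

The proof (Appendix E) uses no complexity assumption. At $\epsilon=10^{-3}$, exact decoding needs $2^{\Omega(n/\log n)}$ labels. This is doubly exponential in the treewidth $w$, whereas LP decoding needs only $2^{O(w)}$. Up to logarithmic factors in the exponent, the lower bound matches the scheme in Appendix A, in which every label describes the entire model.

### 4.2. {Sub,super}modular schemes

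Following Korč et al. (2012), call a scheme *{sub,super}modular* if each $f_{ij}(\cdot,\cdot;\eta_{ij})$ is submodular or supermodular on $D_K$. For these schemes the error of exact decoding does not even tend to zero.

**Theorem 7.** *If $\mathcal G$ contains a cycle, there is $\epsilon_0>0$ such that no {sub,super}modular scheme, with any number of labels, is $\epsilon_0$-accurate for exact decoding. This holds even when $\Theta$ is restricted to $\eta_{ij}\le0$.*

The proof is in Appendix F. LP-1 is tight for submodular functions, so the bound also applies to submodular schemes under LP decoding.

## 5. Conclusions and future work

The LP relaxation entered Discrete Marginals as a substitute for exact minimization. On graphs with two independent cycles it is exponentially more expressive, and the gain comes entirely from fractional solutions.

These are results about representation. The constants are large, the weights span many orders of magnitude, and we do not show that a training procedure finds them. They do suggest training against unrounded marginals, since rounded targets favour integral solutions.

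Three questions remain. What are the exponents in theorem 2(a,b)? Is the $\log\log$ factor for affine schemes necessary? For which other graphs can $\kappa$ be made polynomial?

## Appendix A: Proof of theorem 2

**Lemma 8.** *The entries of a vertex of (3) have a common denominator at most $\Delta$, where $\Delta=2^{3mK}$ in general and $\Delta=K$ if $m\le n$.*

*Proof.* The constraint matrix has $2mK+n\le4mK$ rows. A pairwise column has norm $\sqrt2$, and the column of $\tau_i(d)$ has norm $\sqrt{n_i+1}\le2^{n_i/2}$. By Hadamard's inequality, every minor has absolute value at most $2^{2mK}\cdot2^{mK}$. Cramer's rule gives the general bound.

Let $m=n$, and orient the unique cycle. On this cycle, a vertex $\boldsymbol\tau$ defines a circulation on the pairs (node, label). Its support contains a simple directed cycle, which winds around the cycle of $\mathcal G$ some number $k\le K$ of times. Give each of its arcs and nodes mass $1/k$. Extend each such unit of mass into the pendant trees along pairs in the support of $\boldsymbol\tau$.

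The result is feasible, has denominator $k$, and has support contained in that of $\boldsymbol\tau$. Since $\boldsymbol\tau$ is a vertex, the two coincide. For a tree, start from a single label at a root to get $k=1$. □

**Lower bounds.** If $\boldsymbol\tau$ has common denominator $k\le\Delta$, then $\alpha_i-\frac12$ is an integer multiple of $1/(2k(K+1))$. Hence it does not lie strictly between $0$ and $1/(2\Delta(K+1))$. Set all pairwise parameters to zero, and choose $\eta_i\in[-1,1]$ so that $p_i=\frac12+1/(4\Delta(K+1))$. Some vertex is optimal, so

$$\epsilon\ge\frac1{4\Delta(K+1)}.$$

For exact decoding the same argument applies with $\Delta=1$. This gives all three lower bounds.

**Upper bounds in (a) and (b).** Choose a set $\Gamma$ of $O(NB/\epsilon)$ points such that every point of $[-B,B]$ is within $\epsilon/N$ of $\Gamma$. Let $L=|\Gamma|^N$ and $K=\lceil2(L+1)/\epsilon\rceil$. Every point of $[0,1]$ then has at least $L$ labels within distance $\epsilon/2$. So at each node $i$ we can represent the vectors $\boldsymbol g\in\Gamma^N$ by distinct labels, the label of $\boldsymbol g$ being within $\epsilon/2$ of $p_i(\boldsymbol g)$.

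Forbid unused labels and pairs that represent different vectors. Let term $t$ charge $g_t^2-2g_t\eta_t$. The exact minimizers are the grid vectors nearest to $\boldsymbol\eta$, and the LP optima are their mixtures. This affine scheme has error at most $\epsilon/2+\epsilon/4$.

**Upper bounds in (c).** We use theorems 3 and 4(a), which do not depend on theorem 2. Put $R=\lceil4e^{nB}\rceil$. Conditional log-odds are at most $nB$ in absolute value, so all marginals lie in $[2/R,1-2/R]$.

We need two standard gadgets on variables in $[0,1]$. The constraints

$$q\le u,\qquad q\le y,\qquad q\ge u+y-1\tag{6}$$

always admit $q=uy$, and force this value if $u\in\{0,1\}$. The equations

$$2r_k=q_k+r_{k+1}\quad(1\le k\le b),\qquad r_{b+1}=0\tag{7}$$

force $r_1=\sum_k2^{-k}q_k$. Together they multiply a variable by a $b$-bit fraction, at size $O(b)$, provided the variables holding its bits are integral.

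For $v\in\{0,1\}$, approximate $e^{-B-\eta_tv}$ within $2^{-b}$ by
$$\lambda_{tv}=\sum_{k=1}^b2^{-k}\beta_{tvk}(\eta_t),\qquad\beta_{tvk}\in\{0,1\}.$$
For large $b$ we have $\lambda_{tv}\ge e^{-3B}$. Writing $x_{ij}=x_ix_j$, the distribution proportional to $\prod_t\lambda_{t,x_t}$ has marginals within $O(2^{-b})$ of the true ones.

Introduce variables $u_{tvk}$ with costs $1-2\beta_{tvk}(\eta_t)$, and one further variable $g$. For each $\boldsymbol x\in\{0,1\}^n$, use (6) and (7) to multiply $g$ successively by the $N$ fractions with bits $u_{t,x_t,k}$. Call the result $\mu(\boldsymbol x)$. With $C=\lceil e^{3BN}\rceil$, impose

$$C\sum_{\boldsymbol x}\mu(\boldsymbol x)=1,\qquad o_i=C\sum_{\boldsymbol x:\,x_i=1}\mu(\boldsymbol x),\qquad1\le Ro_i\le R-1.$$

For large $b$ there is exactly one feasible point with $\boldsymbol u=\boldsymbol\beta$. The choice of $C$ ensures that $g\le1$ there, and its outputs are the approximate marginals. This point is the unique optimum, because $\boldsymbol\beta$ uniquely minimizes the objective over the cube.

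The program has size $O(b)$. Taking $b=\log_2(1/\epsilon)+O(1)$, theorem 3 gives $K_{\rm LP}(\epsilon)=O(\log(1/\epsilon))$.

Finally, the marginals on a fixed graph are computed by a constant number of exponentials and arithmetic operations. The affine bound therefore follows from (T2) and theorem 4(a), with the same $R$. □

## Appendix B: Proof of theorem 3

We first prove the bound with $\kappa=4^n$.

**Normal form.** Add variables $\pi_i$ and $\pi(\boldsymbol x)$ in $[0,1]$, for $i\in\mathcal V$ and $\boldsymbol x\in\{0,1\}^n$, with

$$1+(R-2)\pi_i=Ro_i,\qquad\sum_{\boldsymbol x}\pi(\boldsymbol x)=1,\qquad\sum_{\boldsymbol x:\,x_i=1}\pi(\boldsymbol x)=\pi_i.$$

Every point of $P$ extends to these variables, for instance by a product distribution.

Replace each inequality $\langle\boldsymbol a,\boldsymbol y\rangle\le c$ by $\langle\boldsymbol a,\boldsymbol y\rangle+(\|\boldsymbol a\|_1+|c|)y'=c$, with a new variable $y'\in[0,1]$. Give every variable $y_j$ a complement $\bar y_j$, with $y_j+\bar y_j=1$. Finally, multiply all constant terms by a new variable $y_0$.

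We obtain homogeneous equations in nonnegative variables, whose solutions with $y_0=1$ project onto $P$. Their size is $s'=O(s+Rn+n2^n)$.

**Tokens.** Write each equation as an equality between two sums of variables, repeating variables so that all coefficients are one. Call each occurrence a *token* of its variable.

Add *free* tokens, which belong to no equation, so that:

- every variable has an even number of tokens, at least one of them free;
- $y_j$ and $\bar y_j$ have equally many tokens.

Call all tokens so far *work tokens*. There are $O(s')$ of them. If each takes the value of its variable in a solution, they sum to $Wy_0$ for a fixed even integer $W=O(s')$.

For each $\boldsymbol x$, add $W'=(R-2)W$ further free tokens of $\pi(\boldsymbol x)$, called *output tokens*. All tokens together then sum to $(R-1)Wy_0$.

**Edges.** The tokens will be the labels at each node. Since $m>n$, we can choose a spanning tree and two edges $e_1,e_2$ outside it. On these edges, forbid all pairs except the following.

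- On tree edges, allow equal tokens. This forces all $\boldsymbol\tau_i$ to equal one distribution $\boldsymbol z$ on tokens.
- Order the tokens of each variable cyclically. On $e_1$, allow a token at the first endpoint with its successor at the second. This forces tokens of the same variable to have equal mass.
- On $e_2$, allow a free token with itself, and allow any two tokens from opposite sides of the same equation. This forces the two sides to have equal mass.

Conversely, if $\boldsymbol z$ satisfies these conditions, suitable $\boldsymbol\tau_{ij}$ exist. On $e_2$ use product couplings between opposite sides, and on unrestricted edges use any coupling.

So the feasible $\boldsymbol z$ are exactly those that give each token of $y_j$ mass $z_0y_j$, where $\boldsymbol y$ is a solution with $y_0=1$ and $z_0=1/((R-1)W)$.

**Costs.** Choose one work token for each original variable $y_j$. Term $t$ charges $c_{t,j}(\eta_t)$ for this token; an edge term reads the token at its first endpoint. The LP objective is then $z_0$ times that of the program. It is affine in $\boldsymbol\eta$ if the $\boldsymbol c_t$ are.

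**Label values.** Pair the tokens of each variable into *twins*, work with work and output with output. At node $i$, give each pair a *centre*:

- $\frac12$ for work tokens;
- $\frac1{2R}$ for output tokens of $\pi(\boldsymbol x)$ with $x_i=0$;
- $1-\frac1{2R}$ for output tokens of $\pi(\boldsymbol x)$ with $x_i=1$.

Let $L$ be the number of labels to be placed, and put $K+1=2R(L+1)$. Place the $l$-th pair with centre $c$ at $c\pm l/(K+1)$. These are distinct elements of $D_K$. Forbid the remaining elements.

Twins have equal mass, so (4) depends only on the centres:

$$\alpha_i=\frac1{R-1}\cdot\frac12+\frac{R-2}{R-1}\Big(\frac1{2R}+\frac{R-1}R\,\pi_i\Big)=\frac{1+(R-2)\pi_i}R=o_i.\tag{8}$$

Since $L=O(2^nRs')$ and $s\ge n$, we get $K=O(4^nR^3s)$.

**The 6-edge-connected case.** Take three edge-disjoint spanning trees by (T1). The first is the tree used above. Root the second, and let $e^i$ be the edge from $i$ to its parent. The third has at least six edges; it supplies an incident edge $e^i$ for the root, as well as $e_1$ and $e_2$.

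Omit the variables $\pi(\boldsymbol x)$ and their equations, so that $s'=O(Rs)$. As output tokens, take $W'$ free tokens $r_1,\dots,r_{W'}$ of $y_0$. At each node, represent $r_k$ by two labels, $(r_k,0)$ and $(r_k,1)$. Every edge treats both as $r_k$, with the exception of $e^i$ at its endpoint $i$.

To define $e^i$, let $r_0$ be a free work token of $\pi_i$, and read indices modulo $W'+1$. Each label at $i$ is allowed with just one token at the other endpoint:

- $r_0$ is allowed with $r_1$;
- $(r_k,1)$ is allowed with $r_{k+1}$;
- every other label is allowed with its own token.

Both endpoints have token distribution $\boldsymbol z$. Conservation of mass at $r_1,r_2,\dots$ therefore gives
$$\tau_i(r_k,1)=z(r_0)=z_0\pi_i\qquad\text{for all }k.$$
Conversely, these masses are feasible because $\pi_i\le1$.

Make $(r_{2l-1},v)$ and $(r_{2l},v)$ twins, with centre $\frac1{2R}$ for $v=0$ and $1-\frac1{2R}$ for $v=1$. Equation (8) still holds. Now $L=O(Rs')$, so $K=O(R^3s)$. □

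## Appendix C: Proof of theorem 4

We first read the bits of a parameter through an affine objective. For this we use a cube of the type introduced by Klee & Minty (1972); compare Murty (1980). Let

$$Q=\{\boldsymbol v\in\mathbb R^b:\ |v_k|\le(2-v_{k+1})/3\text{ for }1\le k\le b\},\qquad v_{b+1}=0.$$

Downward induction gives $Q\subseteq[-1,1]^b$.

**Lemma 9.** *Divide $[-1,1]$ into $2^b$ equal cells, and let $\xi$ be interior to one of them. Then*
$$\phi_\xi(\boldsymbol v)=-6^{-1}\xi v_1-\sum_{k=2}^b6^{-k}v_k$$
*has a unique minimizer over $Q$, which depends only on the cell. It satisfies $|v_k|\ge1/3$, and its signs form the Gray code of the cell.*

*Proof.* Put $\xi_1=\xi$ and $\xi_{k+1}=1-2|\xi_k|$. The iterates $\xi_1,\dots,\xi_b$ of this tent map are nonzero, and their signs form the Gray code of the cell. Since $\xi_k+2|\xi_{k-1}|=1$,

$$\phi_\xi(\boldsymbol v)=\mathrm{const}+\sum_{k=1}^b6^{-k}\Big[|\xi_k|\,\frac{2-v_{k+1}}3-\xi_kv_k\Big].$$

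Each bracket is nonnegative on $Q$. They all vanish exactly when $v_k=\mathrm{sign}(\xi_k)(2-v_{k+1})/3$ for every $k$. □

**(a)** We build one *copy* of the computation as follows.

1. For each $t$, take a cube $Q$, stored in the variables $(1+v_k)/2\in[0,1]$.
2. For each $v_k$, add $u_k,e_k\in[0,1]$ with $|2u_k-1-3v_k|\le4e_k$. If $|v_k|\ge1/3$, minimizing $e_k$ forces $u_k$ to be the indicator of $v_k>0$.
3. Convert the Gray codes $\boldsymbol u$ to binary with $O(Nb)$ gates, and apply the given circuit. Encode AND by (6) and NOT by a linear equation.
4. Convert the output bits to numbers by (7).

A copy has size $O(S)$. It may fail when a parameter is near a cell boundary, so we take the median of shifted copies, a device also used by Lu et al. (2021).

For $r=1,\dots,2N+1$, let $\delta_r=rh/(4N+2)$. Cube $t$ of copy $r$ receives the objective $\phi_\xi$ with $\xi=(\eta_t+\delta_r)/(2B)$. Denote the outputs of this copy by $o_i^r$. Add final outputs $o_i\in[1/R,1-1/R]$ and variables $e'_{ir}\in[0,1]$ with $e'_{ir}\ge|o_i-o_i^r|$. The full objective is

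$$\sum\phi_\xi+\gamma\sum e_k+\gamma^2\sum e'_{ir},$$

where the sums run over all copies and $\gamma>0$ is small. This is an affine program of size $O(NS+nR)$.

Call copy $r$ *good* for $\boldsymbol\eta$ if every $\eta_t+\delta_r$ is at distance at least $h/(8N+4)$ from all cell boundaries. Distinct shifts differ by at least $h/(4N+2)$ modulo $h$. Each $t$ therefore spoils at most one copy, and at least $N+1$ copies are good.

The *intended values* of a good copy are obtained by minimizing its cube objectives and then its $e_k$. They determine all its gates and outputs. The centres of the selected cells are within $h$ of $\boldsymbol\eta$, so the intended outputs are within $\epsilon$ of the marginals.

Suppose that a good copy does not have its intended values at some vertex of the program. Replace them by the intended values and adjust the $e'_{ir}$. Then either the first sum decreases, or it is unchanged and the second decreases.

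The decrease is bounded below by a positive constant independent of $\boldsymbol\eta$ and $\gamma$. Indeed, there are finitely many vertices, and the parameters in $[-B,B]^N$ for which a copy is good form finitely many compact boxes, on each of which its intended values are constant. The second and third sums are bounded. For sufficiently small $\gamma$, such a vertex is therefore never optimal.

Thus all good copies have their intended values at every optimal vertex, and hence at every optimum. The median of the $o_i^r$ is then within $\epsilon$ of $p_i$. Optimality of the third sum makes $o_i$ equal to this median, clipped to $[1/R,1-1/R]$. Under either assumption on $R$, clipping keeps the error at most $\epsilon$. Theorem 3 now gives (a).

**(b)** Choose $b=O(\log(NB/\epsilon))$ with $Nh\le\epsilon$, and clip the cell centres to $[-B,B]$. An affine scheme is specified by $O(NK^2)$ real coefficients.

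For a vector of clipped centres and two vertices of (3), the difference in cost is a linear form in these coefficients. By lemma 8, this form has polynomial bit length. Record the signs of all such forms for an $\epsilon$-accurate scheme. After scaling the scheme, the strict inequalities can be written as $\ge1$ or $\le-1$.

By (T3), there are coefficients of polynomial bit length that give the same signs. They have the same optimal solutions at all clipped centres. Hard-wire them into a polynomial-time LP algorithm, convert it to a circuit, and round (4) to within $\epsilon/2$. The total error is at most $\epsilon+\epsilon/4+\epsilon/2$. □

## Appendix D: Proof of theorem 5

Let $h=\delta/4$ and $\Gamma=h\mathbb Z\cap[-B-h,B+h]$. A *template* $T$ consists of:

- a connected graph $H$ with at most $n_0$ nodes and more edges than nodes;
- a parameter from $D'$ on each edge of $H$;
- a point $c_v\in\Gamma$ for each node $v$, with these points pairwise more than $2h$ apart.

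Up to isomorphism there are finitely many templates, and their number does not depend on $\epsilon$. Write $k_v$ for the degree of $v$ in $H$.

For each $T$, take the affine scheme for $H$ from theorem 2(c), with the common value $R=\lceil4e^{n_0B}\rceil$. Substitute the edge parameters of $T$, and call the result $f^T$.

**The weights.** The new labels are the triples $(T,v,a)$, where $a$ is one of the twinned labels at node $v$ in $f^T$. Place all these twins around their original centres in one set $D_K$, as in Appendix B. The resulting $K$ satisfies the stated bound.

For a large $M$, give label $(T,v,a)$ the unary cost

$$f^T_v(a;\eta_i)+M\big(c_v^2-2c_v\eta_i+k_v^2-2k_vn_i\big).$$

Unused labels have unary cost zero, corresponding to $c_v=k_v=0$.

Call a pair $(T,u,a),(T',v,a')$ on edge $(i,j)$ *matched* if $T=T'$ and $(u,v)$ is an edge of $H$ with parameter $\eta_{ij}$. A matched pair costs $f^T_{uv}(a,a')$, and every other pair costs $M$. These terms have the form (5).

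**Optimal solutions.** Define the *excess* of a label at node $i$ as

$$(\eta_i-c_v)^2-\mathrm{dist}(\eta_i,\Gamma)^2+(n_i-k_v)^2\ge0.$$

Give unmatched pairs excess one and matched pairs excess zero. Up to an additive constant, the LP objective is $M$ times the total expected excess, plus a part bounded independently of $M$.

Rounding the $\eta_i$ to $\Gamma$ turns the input model into a template, since $\delta-h>2h$. So excess zero is attainable, and an optimal vertex $\boldsymbol\tau$ has expected excess $O(1/M)$. The positive entries of all vertices, over the finitely many graphs in question, are bounded below.

Hence one sufficiently large $M$ ensures that every entry in the support of $\boldsymbol\tau$ has excess below $\min(1,3h^2/4)$. All pairs in the support are then matched, and all labels in the support satisfy

$$k_v=n_i,\qquad|\eta_i-c_v|<h.\tag{9}$$

Because all pairs are matched and $\mathcal G$ is connected, $\boldsymbol\tau$ is a mixture of feasible solutions, each using a single template. Consider one of them.

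By (9), each node $i$ uses only one node $v(i)$ of $H$. The map $i\mapsto v(i)$ is injective because $2h<\delta$. It preserves edges, edge parameters and degrees, so its image is closed under taking neighbours. As $H$ is connected, the map is an isomorphism.

This part of the mixture is therefore a feasible solution for $f^T$ on the input model. It must be optimal for $f^T$, since replacing it by an optimal solution would leave its excess unchanged. Its twins thus have equal masses, and its output is within $\epsilon$ of the marginals.

The same bound holds for the mixture $\boldsymbol\tau$, and then for every convex combination of optimal vertices. □

## Appendix E: Proof of theorem 6

Call the $w$ nodes of the small part *visible* and the others *hidden*. Given the visible states, the hidden nodes are independent. Summing over the $2^w<n$ visible states gives circuits of size polynomial in $n$ and $\log(1/\epsilon)$. The graph is 6-edge-connected, so theorem 4(a) gives the upper bound.

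For the lower bound, we find a large rectangle of inputs with a common minimizer. This is in the spirit of the product method of Impagliazzo & Williams (2010).

**Lemma 10.** *Let $U$ be a finite set whose size is divisible by $L$. For $u,v\in U$, let $F_u$ and $F'_v$ be real functions on $\{1,\dots,L\}$. There are $X,Y\subseteq U$, each of size at least $|U|/L$, and an index $l^*$ that minimizes $F_u+F'_v$ for all $(u,v)\in X\times Y$.*

*Proof.* Among assignments $\zeta:U\to\{1,\dots,L\}$ with equal class sizes, choose one minimizing $\sum_uF_u(\zeta(u))$. This is a transportation problem, whose polytope is integral. Duality gives a potential $\psi$ such that $\zeta(u)$ minimizes $F_u-\psi$ for every $u$.

By the pigeonhole principle, some $l^*$ minimizes $F'_v+\psi$ for all $v$ in a set $Y$ of size at least $|U|/L$. Take $X=\zeta^{-1}(l^*)$. □

**A family of models.** Give the visible nodes zero unary parameters, and denote their joint state by $\boldsymbol z$. Split the hidden nodes into two halves, each indexed by $\boldsymbol k\in\{0,1\}^w$. Put $\rho=1/(12w)$.

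Give a hidden node with index $\boldsymbol k$ and state $x$ the energy
$$x\big(d(\boldsymbol z,\boldsymbol k)\ln(12w)-\ln\lambda_{\boldsymbol k}\big),\qquad\lambda_{\boldsymbol k}\in[\tfrac12,3],$$
where $d$ is the Hamming distance. Since $d$ is affine in $\boldsymbol z$, this has the form (1), with parameters in $[-B,B]$.

Summing out one half gives the factor $\prod_{\boldsymbol k}(1+\lambda_{\boldsymbol k}\rho^{d(\boldsymbol z,\boldsymbol k)})$. We claim that this can equal any function $A:\{0,1\}^w\to[2,4]$. Indeed,

$$1\le\Pi_{\boldsymbol z}(\boldsymbol\lambda):=\prod_{\boldsymbol k\ne\boldsymbol z}\big(1+\lambda_{\boldsymbol k}\rho^{d(\boldsymbol z,\boldsymbol k)}\big)\le\exp\{3((1+\rho)^w-1)\}<\tfrac43.$$

The continuous map $\boldsymbol\lambda\mapsto(A(\boldsymbol z)/\Pi_{\boldsymbol z}(\boldsymbol\lambda)-1)_{\boldsymbol z}$ therefore sends $[\frac12,3]^{2^w}$ into itself. By Brouwer's theorem it has a fixed point, which proves the claim.

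Let $\nu=2^{w-1}$. For $\boldsymbol u,\boldsymbol v\in[2,4]^\nu$, make the factors of the two halves equal to $\boldsymbol u$ and $\boldsymbol v$ on the states with $z_1=1$, and equal to $3$ elsewhere. Then

$$p_1=\frac{\langle\boldsymbol u,\boldsymbol v\rangle}{\langle\boldsymbol u,\boldsymbol v\rangle+9\nu}.\tag{10}$$

**A large rectangle.** Take a scheme with $K$ labels that is $\epsilon$-accurate for exact decoding. Let $L=K^w$, and let $q\ge16/\epsilon$ be a multiple of $L$. Divide $[2,4]^\nu$ into $q^\nu$ equal cubes, and let $U$ be the set of their centres.

Minimize (2) over the labels of the hidden nodes. What remains is a function of the $L$ visible labelings, of the form $F_{\boldsymbol u}+F'_{\boldsymbol v}$. Apply lemma 10.

On $X\times Y$ one visible labeling is always optimal, so $p_1$ varies by at most $2\epsilon$. The derivative of (10) with respect to $\langle\boldsymbol u,\boldsymbol v\rangle$ is at least $9/(625\nu)$. Hence the inner product varies by at most $139\epsilon\nu$ on $X\times Y$.

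**Such rectangles are small.** Replace the points of $X$ and $Y$ by their cubes, and take convex hulls $X'$ and $Y'$. Each has volume at least $2^\nu/L$. Moving within the cubes changes an inner product by at most $8\nu/q$. By bilinearity, the inner product therefore varies by at most $140\epsilon\nu$ on $X'\times Y'$.

It follows that $Y'-Y'\subseteq280\epsilon\nu\,(X'-X')^\circ$. Both parts of (T4) now give

$$\frac{16^\nu}{L^2}\le\mathrm{vol}(X'-X')\,\mathrm{vol}(Y'-Y')\le(560\pi e\,\epsilon)^\nu.$$

Since $35\pi e<300$, we obtain $K^{2w}=L^2\ge(300\epsilon)^{-\nu}$. □

## Appendix F: Proof of theorem 7

Take a cycle through node 1, with neighbours 2 and 3 on the cycle. Set $\eta_1=0$ and $\eta_{12}=\eta_{13}=-1$. Give the other edges of the cycle parameter $-\theta$, and all remaining edges parameter zero. Let $\boldsymbol\eta^0$ be the model with $\theta=0$ and all unary parameters zero.

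The Jacobian of $(p_j)_{j\ne1}$ with respect to $(\eta_j)_{j\ne1}$ is minus a positive definite covariance matrix. So for a small $\theta>0$ we can adjust these unary parameters to keep every $p_j$, $j\ne1$, unchanged.

The odds ratio of $(x_2,x_3)$ is a product of two factors. The factor from node 1 is unchanged. The factor from the rest of the cycle rises above one, because its transfer matrix is a product of positive matrices with positive determinants. With $p_2$ and $p_3$ fixed, $\mathbb E[x_2x_3]$ therefore increases strictly.

Let $\sigma$ be the logistic function. We have $p_1=\mathbb E[\sigma(x_2+x_3)]$ and $\sigma(2)-2\sigma(1)+\sigma(0)<0$. Thus $p_1$ decreases strictly.

By the inverse function theorem, there is then $\rho>0$ such that every sign vector $\boldsymbol s$ has a model $\boldsymbol\eta^{\boldsymbol s}\in[-1,1]^N$ in this family with

$$p_j(\boldsymbol\eta^{\boldsymbol s})=p_j(\boldsymbol\eta^0)+\rho s_j\quad(j\ne1),\qquad p_1(\boldsymbol\eta^{\boldsymbol s})\le p_1(\boldsymbol\eta^0)-\rho.$$

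Suppose a {sub,super}modular scheme has accuracy $\epsilon_0=\rho/3$. Its terms involving node 1 are the same in all these models. Choose $s_j=-1$ if $j$ is a neighbour of node 1 and $f_{1j}$ is not submodular. Choose $s_j=1$ otherwise.

Let $\boldsymbol\alpha$ and $\boldsymbol\alpha'$ be minimizers for $\boldsymbol\eta^0$ and $\boldsymbol\eta^{\boldsymbol s}$. Accuracy gives $\alpha'_1<\alpha_1$ and $s_j(\alpha'_j-\alpha_j)>0$. Hence, for every neighbour $j$ of node 1,

$$f_{1j}(\alpha'_1,\alpha_j)+f_{1j}(\alpha_1,\alpha'_j)\le f_{1j}(\alpha_1,\alpha_j)+f_{1j}(\alpha'_1,\alpha'_j).$$

Exchanging the first coordinates of $\boldsymbol\alpha$ and $\boldsymbol\alpha'$ therefore does not increase the sum of the two objectives, so both new labelings are minimizers. Then $\alpha'_1$ is within $\rho/3$ of two numbers that are at least $\rho$ apart, which is impossible. □
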